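\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{Global Convergence of Variable Projection\\
for Neural Networks of Near-Minimal Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection (VarPro) trains a network by solving exactly for the output layer and taking gradient steps in the other weights. Dus studied the critical points of the reduced loss, assuming over-parametrization and a full-rank feature matrix at every parameter. We prove convergence of the algorithm itself, and for concrete networks we need neither hypothesis. Consider $n$ random samples in any dimension and a $\tanh$ network of any depth whose last hidden layer has $p$ neurons with $m$ inputs each. If $p(m+2)\ge 2n$ and this layer starts from duplicated random neurons perturbed by noise of size $\eps$, then VarPro converges linearly to zero loss with probability tending to one as $\eps\to0$. For one hidden layer, this width is optimal up to a factor two. The result extends to a Poisson PINN, and to gated networks without duplication. The main tool is a saddle-avoidance theorem that remains valid where the feature matrix loses rank.
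\end{abstract}

\section{Introduction}

\subsection{Literature review}

On $n$ samples, a network with a linear output layer produces the vector $\Phi(\theta)\alpha$, where $\Phi(\theta)\in\R^{n\times p}$ collects the last hidden features. The VarPro method of Golub and Pereyra \cite{GP} eliminates $\alpha$ by least squares, and it is effective for neural networks \cite{Newman}. If $p\ge n$, the reduced loss typically vanishes from the start. The question is what happens when $p<n$, so that the features have to be learned.

Dus \cite{Dus} views the reduced loss as a function of the subspace $\U(\theta)=\Image\Phi(\theta)$. The main statement of that paper, Theorem 4.1, supposes that $\Phi$ has full rank and satisfies an over-parametrization condition at every $\theta$. It asserts that every critical point is then a global minimum or a global maximum. The condition is verified there only at a fixed $\theta$, almost surely, and convergence of the iterates is not proved. We show in Section \ref{sec:functional} that the statement also needs a correction.

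Global convergence of VarPro is known in the infinite-width tangent kernel limit \cite{Galashov}, in a mean-field regime \cite{Barboni}, and for a two-timescale dynamics in a special univariate setting \cite{Marion}. For general separable models there are local results \cite{RW,Michelena} and a study of saddle points \cite{Gan}. To our knowledge, no global result covers general labels at finite size with $p<n$.

The number of neurons that one can hope for is given by the literature on interpolation. A shallow network on $\R^d$ needs $p\ge n/(d+2)$ neurons to fit generic labels. About $2n/d$ neurons suffice \cite{Zhang,MT}, and so do $O(\sqrt n)$ neurons in two hidden layers \cite{Madden}. These existence proofs use differences of nearly equal neurons, as in \cite{Bubeck}. The work closest to ours is that of Zhang et al.\ \cite{Zhang}. They start from mirrored neurons and study the KKT points of a constrained problem in which the output weights are kept away from zero. Doubled initializations also give convergence of ordinary gradient descent, because large output weights make the model almost linear \cite{COB,MZ,Bombari}. That mechanism is not available here. In VarPro the output weights cannot be chosen, they may vanish or blow up, and the limit problem remains nonconvex and discontinuous.

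We prove that VarPro, with all layers trained and without constraints or regularization, converges linearly to an interpolant at these sizes. For one hidden layer, $p=2\lceil n/(d+2)\rceil$ neurons suffice in every dimension $d\ge1$. For two hidden layers, $2n+O(d\sqrt n)$ parameters suffice. The initialization does not use the data: it duplicates random neurons and adds small noise, an operation familiar from network widening \cite{Net2Net}. We do not quantify how small the noise must be.

Section \ref{sec:functional} defines the algorithm and discusses the hypothesis of \cite{Dus}. Section \ref{sec:strata} proves a corrected landscape theorem and almost sure convergence, both without constant rank. Section \ref{sec:nn} contains the main result, Theorem \ref{th:main}, and verifies its hypothesis for regression (Theorem \ref{th:tanh}) and for PINNs (Corollary \ref{cor:pinn}).

\section{The Variable Projection Functional}\label{sec:functional}

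\subsection{Problem Formulation}

Write $\theta=(\vartheta,w_1,\dots,w_p)\in\R^M$. Here $w_j\in\R^k$ holds the weights of the $j$th neuron of the last hidden layer, and $\vartheta$ holds all other hidden weights. For a shallow network, $\vartheta$ is absent. The $j$th column of $\Phi(\theta)$ is a real analytic function $\phi_j(\vartheta,w_j)\in\R^n$, and $J_j=\partial\phi_j/\partial w_j\in\R^{n\times k}$. Given $y\in\R^n$, set
\[
L(\alpha,\theta)=\tfrac12|y-\Phi(\theta)\alpha|^2,\qquad
G(\theta)=\min_\alpha L(\alpha,\theta)=\tfrac12|(I-P_{\U(\theta)})y|^2 .
\]
With $r=y-\Phi\alpha$, we have
\begin{equation}\label{eq:grad}
\nabla_\alpha L=-\Phi^\top r,\qquad \nabla_{w_j}L=-\alpha_jJ_j^\top r .
\end{equation}
For $\gamma,\eps>0$, the VarPro iteration is
\begin{equation}\label{eq:varpro}
\alpha^t=\Phi(\theta^t)^\dagger y,\qquad
\theta^{t+1}=\theta^t-\frac{\gamma}{\eps^{-2}+|\alpha^t|^2}\,\nabla_\theta L(\alpha^t,\theta^t).
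\end{equation}
It is defined at every $\theta$. Where $\Phi$ has rank $p$, we have $\nabla_\theta L(\alpha^t,\theta^t)=\nabla G(\theta^t)$. So \eqref{eq:varpro} is gradient descent on $G$, with a step adapted to the curvature of $L(\alpha^t,\cdot)$, which grows like $|\alpha^t|^2$.

\subsection{The over-parametrization condition}

Let $X(\theta)$ be an orthonormal frame of $\U(\theta)$. The condition of \cite{Dus} is
\begin{equation}\label{eq:dus}
\U(\theta)^\perp\subseteq\Span(\Image dX(\theta))\qquad\text{for all }\theta,
\end{equation}
where $\Span$ refers to the columns of the matrices $dX(\theta)[\xi]$. For a general feature map, this does not exclude spurious minima.

\begin{proposition}
Let $f:\R\to(0,1)$ be analytic. There is an analytic orthonormal frame $X:\R\to\R^{3\times2}$ that satisfies \eqref{eq:dus} and gives $G=f^2/2$ for $y=(1,0,0)$.
\end{proposition}

\begin{proof}
The curve $\nu=(f,\sqrt{1-f^2}\cos\theta,\sqrt{1-f^2}\sin\theta)$ lies on the unit sphere, and $\nu'\ne0$. Solve $X'=-\nu\nu'^\top X$, starting from an orthonormal basis of $\nu(0)^\perp$. Then $(\nu^\top X)'=0$, and hence $(X^\top X)'=0$. So $X$ is an orthonormal frame of $\nu^\perp$. Since $0\ne\nu'\in\nu^\perp$, the columns of $X'$ span $\R\nu$. Finally, $G=\frac12\langle y,\nu\rangle^2$.
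\end{proof}

Taking $f$ with two interior local minima of different heights on a compact interval contradicts \cite[Theorem 4.1]{Dus} as stated. Criticality makes $r$ orthogonal to the vectors $dX[\xi]X^\top y$, but not to every column of $dX[\xi]$. We shall use the fact that each feature has weights of its own.

Even with this structure, critical points occur at intermediate levels. For a shallow network with $n-p>k$, fix a full-rank $\theta$ and a nonzero $r\perp\U(\theta)+\Image J_1$. By \eqref{eq:grad}, $\theta$ is critical for $y=\phi_1+r$. A convergence proof must therefore deal with saddles.

\section{Convergence without constant rank}\label{sec:strata}

In this section $\eps=1$, and $K\subset\R^M$ is compact.

\begin{assumption}\label{as:1}
For every $\theta\in K$ and every nonzero $r\perp\U(\theta)$, the set $I(r)=\{j:J_j^\top r=0\}$ is a proper subset of $\{1,\dots,p\}$, and the columns $(\phi_j)_{j\in I(r)}$ are linearly independent.
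\end{assumption}

For shallow networks, this follows from the hypotheses of \cite{Dus}. Full rank gives the independence. If $I(r)$ contained every index, then $r$ would be orthogonal to the columns of $\Phi$ and $d\Phi$, hence to those of $dX$, contradicting \eqref{eq:dus}. Assumption \ref{as:1} allows $\Phi$ to lose rank, where $G$ may be discontinuous. We use its second part in the form
\begin{equation}\label{eq:nondeg}
\Phi\beta=0\ \text{ and }\ \beta_jJ_j^\top r=0\text{ for all }j\quad\Longrightarrow\quad\beta=0 .
\end{equation}

\subsection{Landscape of critical points}

\begin{theorem}[Landscape]\label{th:landscape}
Under Assumption \ref{as:1}, let $(\alpha,\theta)$ be a critical point of $L$ with $\theta\in K$ and $L(\alpha,\theta)>0$. Then $\nabla^2L(\alpha,\theta)$ has a negative eigenvalue, and so does $\nabla^2G(\theta)$ if $\Phi(\theta)$ has rank $p$. Every local minimizer of $G$ that lies in $K$ has zero loss, whatever its rank.
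\end{theorem}

\begin{proof}
We use the standard perturbation of an unused neuron. Pick $j\notin I(r)$, so that $\alpha_j=0$ by \eqref{eq:grad}. Replacing $(\alpha_j,w_j)$ by $(t,w_j+tv)$ changes $L$ by
\[
t^2\big(\tfrac12|\phi_j|^2-\langle J_j^\top r,v\rangle\big)+O(t^3).
\]
The coefficient is negative when $v$ is a large multiple of $J_j^\top r$. At full rank, $\nabla^2G$ is obtained by minimizing the quadratic form $\nabla^2L$ over its $\alpha$-component. Finally, if $\theta$ locally minimizes $G$, then $(\Phi(\theta)^\dagger y,\theta)$ locally minimizes $L$, because $L\ge G$.
\end{proof}

\subsection{Global Convergence Analysis}

Since $L$ is quadratic in $\alpha$, there is $\Lambda>0$ such that
\[
\nabla^2_{\theta\theta}L(\alpha,\theta)\preceq\Lambda(1+|\alpha|^2)I
\]
for all $\alpha$ and all $\theta$ in the convex hull of $K$. Fix $\gamma<1/\Lambda$. Write $\tau(\alpha)=\gamma/(1+|\alpha|^2)$ and $g^t=\nabla_\theta L(\alpha^t,\theta^t)$. If $\theta^t,\theta^{t+1}\in K$, then
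\begin{equation}\label{eq:descent}
G(\theta^{t+1})\le L(\alpha^t,\theta^{t+1})\le G(\theta^t)-\tfrac12\tau(\alpha^t)|g^t|^2 ,
\end{equation}
whatever the ranks at these two points.

The usual saddle-avoidance argument \cite{Lee} needs the iteration map $T:\theta^t\mapsto\theta^{t+1}$ to be smooth near the saddle, which can fail when the rank drops. The key observation is that the \emph{backward} step remains smooth. The classical cone argument for stable manifolds can then be applied to it.

\begin{lemma}[Saddles of any rank]\label{lem:null}
Under Assumption \ref{as:1}, let $\bar z=(\bar\alpha,\bar\theta)$ be a critical point of $L$ with $\bar\theta\in K$ and $L(\bar z)>0$. Then $\bar z$ has an open neighborhood $O$ such that
\[
E_O=\{\theta^0:(\alpha^t,\theta^t)\in O\text{ for all }t\ge0\}
\]
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
\textbf{1. The backward step.}
Let $F(\alpha,\theta)=(\nabla_\alpha L,\ \theta-\tau(\alpha)\nabla_\theta L)$, so that $F(\alpha^t,\theta^t)=(0,\theta^{t+1})$. Put $H=\nabla^2L(\bar z)$ and $\bar\tau=\tau(\bar\alpha)$. For $u=(\beta,v)$,
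\[
dF(\bar z)u=((Hu)_\alpha,\ v^+),\qquad v^+:=v-\bar\tau(Hu)_\theta .
\]
Let $\mathcal T=\{u:(Hu)_\alpha=0\}$. For $u,u'\in\mathcal T$,
\begin{equation}\label{eq:sym}
\langle v',v^+\rangle=\langle v',v\rangle-\bar\tau H[u',u].
\end{equation}
On $\mathcal T$ we also have $H[u,u]=H_{\theta\theta}[v,v]-|\Phi\beta|^2$. Hence
\begin{equation}\label{eq:pos}
\langle v,v^+\rangle\ge(1-\gamma\Lambda)|v|^2 .
\end{equation}
If $dF(\bar z)u=0$, then $v=0$ by \eqref{eq:pos}, and so $H(\beta,0)=0$. Differentiating \eqref{eq:grad} in $\alpha$ shows that $\Phi\beta=0$ and $\beta_jJ_j^\top r=0$ for all $j$. Thus $\beta=0$ by \eqref{eq:nondeg}, and $F$ is a diffeomorphism near $\bar z$. Let $B(\theta)$ be the $\theta$-component of $F^{-1}(0,\theta)$. Every orbit that stays near $\bar z$ satisfies $\theta^t=B(\theta^{t+1})$.

\textbf{2. Its spectrum.}
The matrix $D=dB(\bar\theta)$ sends $v^+$ to $v$ for each $u\in\mathcal T$. It is symmetric by \eqref{eq:sym} and positive semidefinite by \eqref{eq:pos}. We claim that it has an eigenvalue below $1$. If $\Phi(\bar\theta)\beta=0$ for some $\beta\ne0$, then $u=(\beta,0)\in\mathcal T$ gives $v^+\neq0$ and $Dv^+=0$. Otherwise, take a negative direction of $H$ from Theorem \ref{th:landscape} and minimize over its $\alpha$-component. This gives $u\in\mathcal T$ with $H[u,u]<0$. Then $\langle Dv^+,v^+\rangle>|Dv^+|^2$ by \eqref{eq:sym}, which excludes $D\succeq I$.

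\textbf{3. The cone estimate.}
Let $\Pi\ne0$ be the spectral projector of $D$ for the eigenvalues in $[0,1)$. Let $\lambda$ be the largest of them, and put $\kappa=(1-\lambda)/4$. Choose $O$ bounded and so small that Step 1 applies on $O$, and that $B-D$ is $\kappa$-Lipschitz on a ball containing the $\theta$-projection of $O$. Let $\delta^t$ be the difference of the $\theta$-components of two orbits in $O$. With $e_t=|\Pi\delta^t|$ and $f_t=|(I-\Pi)\delta^t|$,
\[
e_t\le\lambda e_{t+1}+\kappa(e_{t+1}+f_{t+1}),\qquad
f_t\ge f_{t+1}-\kappa(e_{t+1}+f_{t+1}).
\]
Subtracting gives $e_t-f_t\le\frac{1+\lambda}2(e_{t+1}-f_{t+1})$. The orbits are bounded, so iterating yields $e_0\le f_0$. Thus $E_O$ is a Lipschitz graph over a subset of the proper subspace $\ker\Pi$, and it has measure zero.
\end{proof}

Call $\gamma$ \emph{regular} if $\det dT(\theta)\neq0$ at some $\theta$ where $\Phi$ has rank $p$. At such a point, $\det dT$ is a polynomial in $\gamma$ that equals $1$ at $\gamma=0$. So if $\Phi$ has rank $p$ somewhere, all but finitely many $\gamma$ are regular.

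\begin{theorem}[Almost sure convergence]\label{th:as}
Suppose that Assumption \ref{as:1} holds and that $\gamma<1/\Lambda$ is regular. For almost every $\theta^0$, all the matrices $\Phi(\theta^t)$ have rank $p$, and either the orbit leaves $K$ or $G(\theta^t)\to0$.
\end{theorem}

\begin{proof}
\textbf{1. Null sets.}
The full-rank set is the complement of the zero set of a nonzero analytic function. On it, $\det dT$ is a nonzero quotient of functions analytic on $\R^M$. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets under $T$ are null. This proves the first claim.

Now consider an orbit in $K$ with $G(\theta^t)\downarrow G_\infty>0$.

\textbf{2. The coefficients are bounded.}
By \eqref{eq:descent}, $|g^t|^2/(1+|\alpha^t|^2)\to0$. Suppose that $|\alpha^t|\to\infty$ along a subsequence. Extracting again, we may assume that $\theta^t\to\theta$, $r^t\to r\ne0$ and $\alpha^t/|\alpha^t|\to\beta$. Then $r\perp\U(\theta)$. Moreover, $\Phi(\theta)\beta=0$ because $|\Phi(\theta^t)\alpha^t|\le|y|$, and $\beta_jJ_j^\top r=0$ by \eqref{eq:grad}. This contradicts \eqref{eq:nondeg}. Hence $z^t=(\alpha^t,\theta^t)$ is bounded, and its accumulation points are critical points of $L$ at level $G_\infty$.

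\textbf{3. The orbit converges.}
We follow \cite{AMA}. The \L ojasiewicz inequality states that every point $\bar z$ has a neighborhood on which $|L-L(\bar z)|^{1-\sigma}\le C|\nabla L|$, for some $C>0$ and $\sigma\in(0,1)$. Cover the accumulation points by finitely many such neighborhoods, and put $\ell_t=G(\theta^t)-G_\infty$. Since $\nabla L(z^t)=(0,g^t)$, we get $\ell_t^{1-\sigma}\le C|g^t|$ for large $t$. If $\ell_t=0$, the orbit is stationary from time $t$ on. Otherwise, \eqref{eq:descent} and concavity give
\[
|\theta^{t+1}-\theta^t|\le\frac{2(\ell_t-\ell_{t+1})}{|g^t|}\le\frac{2C}\sigma(\ell_t^\sigma-\ell_{t+1}^\sigma).
\]
So $\theta^t$ converges. Two accumulation points of $\alpha^t$ solve the same least-squares problem, and their difference satisfies the premises of \eqref{eq:nondeg}. Hence $\alpha^t$ converges too.

\textbf{4. Conclusion.}
Countably many neighborhoods $O$ from Lemma \ref{lem:null} cover the critical points with $\theta\in K$ and positive loss. The orbit eventually stays in one of them. Thus $\theta^0$ lies in the null set $\bigcup_O\bigcup_{t\ge0}T^{-t}(E_O)$.
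\end{proof}

\subsection{When each feature is linear}

For the following model, the alternative in Theorem \ref{th:as} disappears. Let $A_1,\dots,A_q\in\R^{N\times k}$ with $q\le N$, let $\bar y\in\R^N$, and write $A_S=[A_j]_{j\in S}$.

\begin{definition}
The family $(\bar y;A_1,\dots,A_q)$ is in \emph{general position} if $s:=\lceil N/k\rceil\le q$, the matrix $A_S$ is onto whenever $|S|=s$, and $[\bar y,A_S]$ is injective whenever $|S|=s-1$.
\end{definition}

\begin{proposition}\label{prop:linear}
Assume general position and $\gamma\max_j\|A_j\|^2<1$. Run \eqref{eq:varpro} with target $\bar y$ and feature matrix $\Psi(h)=[A_1h_1,\dots,A_qh_q]$. For almost every $h^0$, the orbit is bounded, each $|h_j^t|$ is nondecreasing, each $\Psi(h^t)$ has rank $q$, and the loss tends to zero.
\end{proposition}

\begin{proof}
Denote the linear coefficients by $a$. Since $\nabla^2_{hh}L[v,v]=|\sum_ja_jA_jv_j|^2$, the constant $\Lambda=\max_j\|A_j\|^2$ works globally. The increment $\tau a_jA_j^\top r$ of $h_j$ is orthogonal to $h_j$, because $r\perp A_jh_j$. So $|h_j^t|$ is nondecreasing, and by \eqref{eq:descent},
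\[
|h^t|^2=|h^0|^2+\sum_{i<t}\tau(a^i)^2|g^i|^2\le|h^0|^2+\gamma|\bar y|^2 .
\]
If all $h^0_j\neq0$, the orbit therefore stays in $K_i=\{h:1/i\le|h_j|\le i\text{ for all }j\}$ for some integer $i$. Assumption \ref{as:1} holds on $K_i$. Indeed, $r\ne0$ forces $|I(r)|\le s-1<q$, and then $A_{I(r)}$ is injective.

It remains to check that $\gamma$ is regular. Rado's theorem \cite{Rado} states that subspaces $V_1,\dots,V_q$ have linearly independent representatives if $\dim\sum_{j\in S}V_j\ge|S|$ for all $S$. For $V_j=\Image A_j$ this dimension is $\min(N,k|S|)$, so some $\Psi(h)$ has rank $q$. Near this $h$, for $\lambda>0$,
\[
\lambda^{-1}T(\lambda h)=h+\frac{\gamma}{\lambda^2+|a(h)|^2}\big(a_j(h)A_j^\top r(h)\big)_{j\le q}.
\]
Hence $dT(\lambda h)\to I$ as $\lambda\to\infty$. Now apply Theorem \ref{th:as} to each $K_i$.
\end{proof}

\section{VarPro for networks of near-minimal size}\label{sec:nn}

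\subsection{Starting near a degenerate feature map}

Let $p<n$. We start from $\theta^0=\theta_*+\eps\xi^0$, with the same $\eps$ as in \eqref{eq:varpro}. The base point $\theta_*$ is of one of two types.
\begin{itemize}
\item[(D)] \emph{Duplicated neurons.} Here $p=2q$, the functions $\phi_j$ and $\phi_{q+j}$ coincide, and $w_j=w_{q+j}$ at $\theta_*$. The vectors $\phi_1,\dots,\phi_q$ are linearly independent at $\theta_*$.
\item[(Z)] \emph{Zero weights.} Here $p=q$, $\phi_j(\vartheta,0)=0$ for all $\vartheta$, and $w_j=0$ at $\theta_*$.
\end{itemize}
From now on, $J_j$ is evaluated at $\theta_*$. Let $Q$ be the orthogonal projector onto $\U(\theta_*)^\perp\cong\R^N$, where $N=n-q$ in case (D) and $N=n$ in case (Z). Put $A_j=QJ_j$ for $j\le q$.

\begin{assumption}\label{as:2}
The family $(Qy;A_1,\dots,A_q)$ is in general position.
\end{assumption}

This concerns the single point $\theta_*$. We verify it in Section \ref{sec:verify}.

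\begin{theorem}[Global convergence]\label{th:main}
Suppose that Assumption \ref{as:2} holds and that $\gamma\max_j\|J_j\|^2<1$. For almost every $\xi^0\in\R^M$, there are $\eps_0,C>0$ and $\rho\in(0,1)$ with the following property. For every $0<\eps<\eps_0$, the iterates \eqref{eq:varpro} started at $\theta_*+\eps\xi^0$ satisfy
\[
G(\theta^t)\le C\rho^{2t}\qquad\text{for all }t\ge0,
\]
and they converge to a point $\theta^\infty$ with $y\in\U(\theta^\infty)$.
\end{theorem}

\begin{proof}
\textbf{1. Rescaling.}
Write $\theta=\theta_*+\eps\xi$, and let $\xi_j$ be the $w_j$-component of $\xi$. In case (D), set
\begin{gather*}
h_j=\frac{\xi_j-\xi_{q+j}}{\sqrt2},\qquad
u_j=\frac{\phi_j+\phi_{q+j}}2,\qquad
v_j=\frac{\phi_j-\phi_{q+j}}{\sqrt2\,\eps},\\
b_j=\alpha_j+\alpha_{q+j},\qquad
a_j=\frac{\eps(\alpha_j-\alpha_{q+j})}{\sqrt2}.
\end{gather*}
In case (Z), set $h_j=\xi_j$, $v_j=\phi_j/\eps$ and $a=\eps\alpha$, and omit $u$ and $b$ throughout. In both cases, $h$ is part of an orthonormal system of coordinates for $\xi$.

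The matrices $U_\eps(\xi)=[u_j]$ and $V_\eps(\xi)=[v_j]$ are analytic in $(\eps,\xi)$, including at $\eps=0$. There, $U_0$ is a constant basis of $\U(\theta_*)$ and $V_0=[J_1h_1,\dots,J_qh_q]$. We have $\Phi\alpha=U_\eps b+V_\eps a$. With $L_\eps=\frac12|y-U_\eps b-V_\eps a|^2$, the iteration becomes
\begin{equation}\label{eq:scaled}
\xi^{t+1}=\xi^t-\tau\nabla_\xi L_\eps(a,b,\xi^t),\qquad
\tau=\frac\gamma{1+|a|^2+\eps^2|b|^2/2},
\end{equation}
where $(a,b)$ is a least-squares solution at $\xi^t$.

\textbf{2. The limit orbit.}
At $\eps=0$ only $h$ moves, and eliminating $b$ turns \eqref{eq:scaled} into the iteration of Proposition \ref{prop:linear}. Fix $\xi^0$ such that all $h_j^0\ne0$ and the conclusion of that proposition holds. Denote this orbit by $\bar\xi^t$ and its residuals by $\bar r^t$, so that $\bar r^t\to0$. The matrix $[U_0,V_0]$ has full column rank at each $\bar\xi^t$. The step \eqref{eq:scaled} and the residual are therefore continuous in $(\eps,\xi)$ near $(0,\bar\xi^t)$. By induction, for each fixed $t$,
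\begin{equation}\label{eq:finite}
\xi^t\to\bar\xi^t,\qquad r^t\to\bar r^t\qquad(\eps\to0).
\end{equation}

Let $\mu=\frac12\min_j|h_j^0|$, and let $K$ be the closed $\mu$-neighborhood of the limit orbit. This set is compact, and $|h_j|\ge\mu$ on it. On the $1$-neighborhood of $K$, the differences $U_\eps-U_0$ and $V_\eps-V_0$ are $O(\eps)$ in $C^2$. Below, $c,C>0$ do not depend on $\xi\in K$ or on small $\eps$.

\textbf{3. A gradient inequality at small loss.}
The set $K$ may contain rank-deficient points, so $a$ need not be bounded. Let $(a,b)$ be any least-squares solution at $\xi\in K$, with residual $r$, and put $\omega=(1+|a|^2)^{1/2}$. Since $|U_\eps b+V_\eps a|\le|y|$ and $U_0$ is injective, $|b|\le C\omega$. Consequently $c\,\omega^{-2}\le\tau\le\gamma\omega^{-2}$, and
\[
\Big|Qy-\sum_ja_jA_jh_j\Big|\le|r|+C\eps\omega .
\]
Let $S$ index the $s-1$ largest of the numbers $|a_j|$, and let $a_*$ be the $s$th largest. Since $[Qy,A_S]$ is injective and $|h_j|\ge\mu$,
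\[
\omega\le1+|a_S|+\sqrt q\,a_*
\le C\Big|Qy-\sum_{j\in S}a_jA_jh_j\Big|+\sqrt q\,a_*
\le C(|r|+\eps\omega+a_*).
\]
As $\omega\ge1$, there is $r_*>0$ such that $a_*\ge c\omega$ whenever $|r|\le r_*$ and $\eps$ is small.

The normal equation $U_\eps^\top r=0$ gives $|r-Qr|\le C\eps|r|$. Hence
\[
\nabla_{h_j}L_\eps=-a_jA_j^\top Qr+O(\eps\omega|r|).
\]
The blocks $A_j$ of the $s$ largest coefficients together are onto. Therefore
\begin{equation}\label{eq:PL}
c\,\omega|r|\le|\nabla_\xi L_\eps|\le C\omega|r|\qquad\text{if }\xi\in K\text{ and }|r|\le r_* .
\end{equation}

\textbf{4. Linear convergence.}
By \eqref{eq:PL}, a step from such a point has length at most $C|r|/\omega$. Decrease $r_*$ so that this is at most $1$. Along the step, with $(a,b)$ fixed,
\[
\nabla^2_{\xi\xi}L_\eps\preceq\big(\max_j\|J_j\|^2+C\eps\big)\omega^2I\preceq\tau^{-1}I
\]
for small $\eps$. As in \eqref{eq:descent}, the loss decreases by at least $\frac\tau2|\nabla_\xi L_\eps|^2\ge c|r|^2$. So there are $\rho\in(0,1)$ and $C_1$ such that $\xi^t\in K$ and $|r^t|\le r_*$ imply
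\begin{equation}\label{eq:contract}
|r^{t+1}|\le\rho|r^t|,\qquad|\xi^{t+1}-\xi^t|\le C_1|r^t|/\omega^t .
\end{equation}
Choose $t_0$ with $|\bar r^{t_0}|<\min\{r_*,(1-\rho)\mu/(2C_1)\}$. By \eqref{eq:finite}, for small $\eps$ the same bound holds for $r^{t_0}$, and $|\xi^{t_0}-\bar\xi^{t_0}|<\mu/2$. By induction, \eqref{eq:contract} holds for all $t\ge t_0$: the steps add up to less than $\mu/2$, so the orbit stays in $K$. Since $|r^t|\le|y|$ for $t\le t_0$, this proves the rate and the convergence $\xi^t\to\xi^\infty$.

\textbf{5. The limit interpolates.}
This needs an argument because $G$ may be discontinuous. There are arbitrarily large $t$ with $\omega^t\le2\inf_{i\ge t}\omega^i$. For these, \eqref{eq:contract} gives $|\xi^\infty-\xi^t|\le C|r^t|/\omega^t$, and so
\[
|y-U_\eps(\xi^\infty)b^t-V_\eps(\xi^\infty)a^t|\le|r^t|+C\omega^t|\xi^\infty-\xi^t|\le C|r^t| .
\]
The right-hand side tends to zero. Hence $y\in\U(\theta^\infty)$.
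\end{proof}

\begin{remark}
The weights move by $O(\eps)$, but the convergence is global on the Grassmannian. The initial angle between $y$ and $\U(\theta^0)$ need not be small, and it is driven to zero. This is possible because $\U(\theta)$ varies quickly near a rank-deficient point. See \cite{Fernandez} for the role of merging neurons in neural PDE solvers.
\end{remark}

\subsection{Comment on Assumption \ref{as:2}}\label{sec:verify}

Generic rank results of the following kind appear in \cite{Zhang,MT,Madden}. We need independence modulo a given space, so we give a direct proof.

\begin{lemma}\label{lem:indep}
Let $\Sigma$ be a connected analytic manifold. Let $\psi=(\psi_0,\dots,\psi_m)$ be linearly independent analytic functions on $\Sigma$, with $\psi_0=1$ and $m\ge1$. Let $E$ be a finite-dimensional space of analytic functions. For almost every $c_1,\dots,c_q\in\R^{m+1}$, the functions
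\[
\tanh(c_j\cdot\psi)\,\psi_l,\qquad\sech^2(c_j\cdot\psi)\,\psi_l\qquad(1\le j\le q,\ 0\le l\le m)
\]
are linearly independent modulo $E$.
\end{lemma}

\begin{proof}
The Gram determinant of these functions and a basis of $E$, taken over a closed coordinate ball, is analytic in $(c_j)$. So it suffices to find one good choice. Enlarging $E$ inductively, we may take $q=1$.

Choose $z=\psi_1-\text{const}$ taking both signs. There are $\delta>0$ and closed coordinate balls $B_\pm\subset\{\pm z>2\delta\}$ and $B_0\subset\{|z|<\delta\}$. Suppose that
\[
u+\tanh(tz)f+\sech^2(tz)g=0,\qquad u\in E,\quad f,g\in\Span(\psi_l).
\]
By analyticity, $\max_{B_+}|u+f|+\max_{B_-}|u-f|$ is a norm on the pairs $(u,f)$, and $\max_{B_0}|g|$ is a norm on the functions $g$. Evaluating the identity on $B_\pm$, and then on $B_0$, gives
\[
\|u\|+\|f\|\le Ce^{-4\delta t}(\|f\|+\|g\|),\qquad
\|g\|\le Ce^{2\delta t}(\|u\|+\|f\|),
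\]
with $C$ independent of $t>0$. For large $t$, these inequalities force $u=f=g=0$.
\end{proof}

Consider now a fully connected network on $\R^d$. Its lower part consists of any number of $\tanh$ layers with biases and has outputs $\psi_1,\dots,\psi_m$. If there are no such layers, then $m=d$ and $\psi_l(x)=x_l$. Write $\psi=(1,\psi_1,\dots,\psi_m)$, so that $k=m+1$. The matrix $\Phi$ holds the values of the $p<n$ last hidden neurons at the inputs $x_1,\dots,x_n$.

\begin{theorem}[Regression]\label{th:tanh}
Let the pairs $(x_i,y_i)$ be independent, and let each $x_i$ have a density on $\R^d$. The conditional law of $y_i$ is arbitrary. Suppose that the last hidden layer is one of the following:
\begin{enumerate}
\item $p=2q$ neurons $\tanh(w_j\cdot\psi)$, with $p(m+2)\ge2n$ and $w_j=w_{q+j}=c_j$ at $\theta_*$;
\item $p$ gated neurons $\tanh(c_j\cdot\psi)\,(w_j\cdot\psi)$, with $p(m+1)\ge n$ and $w_j=0$ at $\theta_*$, where the $c_j$ are trained as part of $\vartheta$;
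\item $p\ge1$ neurons $\tanh(w_j\cdot\psi)$, with $m+1\ge n$ and $w_j=0$ at $\theta_*$.
\end{enumerate}
Draw the lower weights of $\theta_*$, the $c_j$ and $\xi^0$ from arbitrary densities, independently of each other and of the data. Take $0<\gamma<1/\max_j\|J_j\|^2$, not depending on $\xi^0$ or $\eps$. Then the conclusion of Theorem \ref{th:main} holds almost surely. In particular,
\[
\lim_{\eps\to0}\ \mathbb P\big(\text{VarPro converges linearly to zero loss}\big)=1 .
\]
\end{theorem}

\begin{proof}
The case $y=0$ is trivial. We show that otherwise Assumption \ref{as:2} holds almost surely.

\textbf{1. Independence of the functions.}
Apply Lemma \ref{lem:indep} layer by layer, with $E$ the constants. It shows that the components of $\psi$ are almost surely independent. Let $\mathcal F$ consist of the functions $\tanh(c_j\cdot\psi)$ and $\sech^2(c_j\cdot\psi)\psi_l$ in case 1, of the functions $\tanh(c_j\cdot\psi)\psi_l$ in case 2, and of the $\psi_l$ in case 3. Almost surely, $\mathcal F$ is an independent family of at least $n$ analytic functions. Its matrix $W$ of values at the inputs is, respectively,
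\[
[\phi_1,\dots,\phi_q,J_1,\dots,J_q],\qquad[J_1,\dots,J_p],\qquad J_1=\dots=J_p .
\]

\textbf{2. Sampling.}
We use the classical sampling argument, as in \cite[Theorem 4.3]{Dus}. A fixed nonzero analytic function is almost surely nonzero at $x_i$. So, in the span of $i$ members of $\mathcal F$, each of the conditions $u(x_1)=0,\dots,u(x_i)=0$ almost surely lowers the dimension by one. For every $i\le n$, the first $i$ rows of any $i$ columns of $W$ thus form an invertible matrix. This settles case 3, where $s=1$.

\textbf{3. The labels.}
Consider cases 1 and 2. Call an analytic function $u$ an \emph{atom} if $\mathbb P(y_n=u(x_n))>0$. For distinct $u$ these events are almost surely disjoint, so there are at most countably many atoms. By Lemma \ref{lem:indep} with $E=\R u$, almost surely no nonzero atom lies in $\Span\mathcal F$.

Fix $n-1$ members of $\mathcal F$, and condition on the weights and on the first $n-1$ pairs. By Step 2, exactly one combination $u$ of these members satisfies $u(x_i)=y_i$ for all $i<n$. The vector $y$ lies in the span of the corresponding columns only if $y_n=u(x_n)$. If $u\ne0$, this has probability zero. If $u=0$, it means that $y=0$. So almost surely, either $y=0$ or any $n$ columns of $[y,W]$ are independent.

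\textbf{4. General position.}
In case 1, the matrix $U_0=[\phi_1,\dots,\phi_q]$ is injective, as (D) requires. If $|S|=s$, then $[U_0,J_S]$ has $q+ks\ge n$ columns and is onto. If $|S|=s-1$, then $[y,U_0,J_S]$ has at most $n$ columns and is injective. Projecting by $Q$ gives Assumption \ref{as:2}. Case 2 is the same without $U_0$.

Theorem \ref{th:main} now applies, and the limit of the probabilities follows from Fatou's lemma.
\end{proof}

\begin{remark}[Optimality of the size]
If a network has fewer than $n$ parameters, its outputs form a null set in $\R^n$ \cite{MT}. So no algorithm can fit generic labels with a shallow network unless $p(d+2)\ge n$, whereas case 1 asks for $p(d+2)\ge2n$. With two hidden layers and $m=q=\lceil\sqrt n\rceil$, case 1 uses $3\lceil\sqrt n\rceil$ neurons and $2n+O(d\sqrt n)$ parameters. Cases 2 and 3 involve no duplication, and all their initial weights may be independent Gaussians. Case 3 is a finite-width, discrete-time counterpart of the theorem of \cite{Galashov}, for scalar outputs.
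\end{remark}

\subsection{Application to PINNs}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with connected analytic boundary. Consider $-\Delta u=f$ in $\Omega$ and $u=g$ on $\partial\Omega$, with $f$ and $g$ measurable. Draw $n$ independent collocation points, each with a density on $\Omega$ or on $\partial\Omega$, and with $x_n\in\partial\Omega$. For a weight $w_{bc}>0$, the PINN loss is
\[
\frac12\sum_{x_i\in\Omega}|\Delta u(x_i)+f(x_i)|^2+\frac{w_{bc}^2}2\sum_{x_i\in\partial\Omega}|u(x_i)-g(x_i)|^2 .
\]

\begin{corollary}\label{cor:pinn}
For this loss and a shallow $\tanh$ network with $p=2q<n$ neurons and $p(d+2)\ge2n$, initialized as in case 1, the conclusion of Theorem \ref{th:tanh} holds.
\end{corollary}

\begin{proof}
The rows of $\Phi$ and $W$ are now given by the functionals $u\mapsto-\Delta u(x_i)$ and $u\mapsto w_{bc}u(x_i)$. We check that both operators are almost surely injective on $\Span\mathcal F$.

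For the restriction to the boundary, apply Lemma \ref{lem:indep} on $\Sigma=\partial\Omega$, which lies in no hyperplane. If $u\in\Span\mathcal F$ is harmonic in $\Omega$, it is harmonic on $\R^d$ by analyticity. It grows at most linearly, so it is affine by Liouville's theorem. Lemma \ref{lem:indep} on $\R^d$, with $E$ the affine functions, then gives $u=0$.

Each row is therefore almost surely nonzero on any fixed nonzero $u\in\Span\mathcal F$, which is all that Step 2 above uses. Step 3 applies to the last row, with atoms defined on $\partial\Omega$. Step 4 is unchanged.
\end{proof}

\section{Conclusion and Perspectives}

VarPro reaches zero training loss at a linear rate with about twice the number of parameters that interpolation requires. No hypothesis is made along the trajectory. Rank deficiency needs no regularization: saddles on the singular set are avoided almost surely, and starting near that set is what makes the problem tractable.

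The result has three limitations. First, the constants $\eps_0$, $C$ and $\rho$ depend on the data and on the random draw, and we have not bounded them. We therefore claim neither a polynomial running time nor good numerical conditioning. Second, we do not treat independent weights of order one in every layer. Some restriction on the starting point is to be expected, since for suitable activations and labels bad strict local minima exist even at width $n-1$ \cite[Proposition IV.3]{Sun}. Third, the theorems concern the loss at the sample points and give no bound away from them. It would also be interesting to know whether an initialization that ignores the data can remove the factor two.

\end{document}
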